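# Query Selection for Collaborative Filtering with Experts of Unbounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding, in a known set $F$ of experts, one whose ratings are within distance $\eta$ of those of a new user, while asking the user for few ratings. Dasgupta, Lee and Long gave a polynomial-time algorithm whose query bound grows linearly with the $\eta$-degree of $F$, which can be $|F|-1$. They asked whether this dependence can be removed. We show that it can. For the 0–1 loss, the absolute loss, and every integer-valued metric in which each rating has a neighbor at distance 1, our deterministic polynomial-time algorithm makes $O(\mathrm{opt}(F,\eta)\ln|F|+\eta)$ queries, where $\mathrm{opt}(F,\eta)$ is the best possible worst-case number. The same bound holds for any other integer-valued metric, with a constant depending only on the metric. The first term is known to be necessary under a standard complexity assumption. We prove that the second is necessary unless P = NP.

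**Keywords:** collaborative filtering, membership queries, approximation algorithms, inapproximability

## 1. Introduction

A recommender system can serve a newcomer by finding a past user, or *expert*, with similar tastes. To find one it must ask the newcomer to rate some items, and it should ask as little as it can.

Dasgupta, Lee and Long (2003) modeled this task as follows. The experts form a known set $F$ of functions from items to ratings. The distance between two such functions is the sum, over the items, of an integer-valued metric loss. The user is promised to be within distance $\eta$ of some expert, and the algorithm must name such an expert. Let $\mathrm{opt}(F,\eta)$ be the smallest worst-case number of queries achievable with unlimited computation.

With two ratings and $\eta=0$, this is learning from membership queries (Angluin, 1988), where a greedy algorithm is within a factor $O(\ln|F|)$ of optimal (Arkin et al., 1998). For the general problem, Dasgupta et al. gave a polynomial-time algorithm that makes at most

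$$2\,\mathrm{opt}(F,\eta)\ln\frac{|F|}{1+\deg(F,\eta)}+2(\eta+1)(1+\deg(F,\eta))\tag{1}$$

queries. Here $\deg(F,\eta)$ is the largest number of other experts within $2\eta$ of one expert, so (1) can be linear in $|F|$. They asked whether a bound logarithmic in $|F|$ is possible for unbounded degree. They also recorded a question of Blum, who asked what happens if distance $O(\eta)$ is accepted.

Later work has treated neighboring problems. Guillory and Bilmes (2011) reduced certain noisy query learning problems to submodular cover. Javdani et al. (2014) allowed several outputs to be correct for the same hypothesis. Their approximation factor grows with the overlap, and their algorithm takes a list of all hypotheses, which here would be the exponentially many possible users. In a distributional model with binary labels, Price and Zhou (2023) gave a randomized algorithm with logarithmic overhead. It attains error $O(\eta)$ and is compared with the optimum at a higher noise level. As far as we know, (1) has remained the best bound for finding an expert within $\eta$.

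In this paper we remove the degree. Let $\Gamma$ be the largest distance from a rating to its nearest other rating, or $\eta+1$ if that is smaller. For every $F$ and every integer-valued metric, our algorithm finds an expert within $\eta$ after

$$O\big(\mathrm{opt}(F,\eta)(\ln|F|+\Gamma)+\eta\ln(2\Gamma)\big)\tag{2}$$

queries. All implied constants in this paper are absolute. We have $\Gamma=1$ for the 0–1 loss, the absolute loss on consecutive integers, and the path metric of any connected graph. In these cases (2) becomes

$$O\big(\mathrm{opt}(F,\eta)\ln|F|+\eta\big).\tag{3}$$

Our constants are larger than those in (1), but alternating between the two algorithms costs at most twice the smaller bound.

The saving can be exponential. Take $n$ binary address items, one binary data item for each address $a\in\{0,1\}^n$, and $\eta=n$. Let the experts be all $(a,0)$ and $(a,e_a)$, where $e_a$ is the indicator of data item $a$. Reading the user's address and the data item it points to identifies a nearest expert. So the optimum is at most $n+1$, and (3) is $O(n^2)$. The earlier algorithm stops only when all surviving experts agree on all unasked items, so for the user $(a,0)$ it asks all $2^n$ data items.

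Neither term of (3) can be reduced by more than a constant factor. For the first, Dasgupta et al. ruled out a polynomial-time $(1/2-o(1))\ln|F|$ approximation at $\eta=0$, unless $\mathrm{NP}\subseteq\mathrm{TIME}(n^{O(\log\log n)})$. For the second, we show that unless P = NP, no polynomial-time algorithm achieves $\mathrm{poly}(\mathrm{opt}(F,\eta))\,|F|^{1/16}+\eta/4$ queries for the 0–1 loss. Blum's relaxation does remove the second term: for any fixed metric, distance $(1+\epsilon)\eta$ can be reached with a number of queries proportional to $\mathrm{opt}(F,\eta)(\ln|F|+1/\epsilon)$.

Our algorithm first finds an expert $b$ within $5\eta$ of the user. At most $5\eta$ answers can disagree with $b$, so it suffices to make progress on answers that agree. We show that at every moment either some query makes such progress, or a single expert is nearly as good as most of its rivals. In the second case we query items on which that expert differs from $b$. One such examination may take about $\eta$ queries, but each one leaves behind information that shortens the next.

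## 2. Finding a Nearby Expert

Fix finite sets $X$ of items and $Y$ of ratings, an integer-valued metric $\ell$ on $Y$, a set $F$ of $N\ge2$ functions from $X$ to $Y$, and an integer $\eta\ge0$. Algorithms are deterministic and receive $\ell$ and $F$ as tables. For $U\subseteq X$, let

$$d_U(f,g)=\sum_{x\in U}\ell(f(x),g(x)),$$

and write $d=d_X$ and $d_x=d_{\{x\}}$. A *target* is a function within distance $\eta$ of some expert. The user is a target $g^*$, and asking $x$ reveals $g^*(x)$.

We write $\mathrm{opt}$ for $\mathrm{opt}(F,\eta)$. Until Theorem 7, we assume that an integer $k\ge\max\{1,\mathrm{opt}\}$ is known.

At any moment, $R$ denotes the set of unasked items. As in Dasgupta et al. (2003), the *quota* of an expert $f$ is $\mu(f)=\eta-d_{X\setminus R}(f,g^*)$, and $f$ is *alive* if $\mu(f)\ge0$.

We use the optimal algorithm only through the following standard certificate argument (compare Hegedüs, 1995; Hellerstein et al., 1996).

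LEMMA 1. *For every $u:X\to Y$ there are $T\subseteq X$ with $|T|\le k$ and $h\in F$ such that every target agreeing with $u$ on $T$ is within $\eta$ of $h$.*

**Proof:** Run an optimal algorithm with answers taken from $u$, until it halts or the answers agree with no target. Let $T$ be the set of items asked. Each query is made while the earlier answers agree with some target, so $|T|\le k$. If no target agrees with $u$ on $T$, any $h$ will do. Otherwise let $h$ be the output. □

The first stage of our algorithm combines two known devices: a potential summed over pairs (Golovin et al., 2010), and a product expressing that one of two covering conditions must be met (Guillory and Bilmes, 2011).

LEMMA 2. *In polynomial time, and with $O(k\ln N+\eta)$ queries, one can find $b\in F$ such that every alive expert is within $4\eta$ of $b$. In particular, $d(g^*,b)\le5\eta$.*

**Proof:** Let $\theta=(\eta+1)/N$. Put $w(f)=\mu(f)+1+\theta$ if $f$ is alive, and $w(f)=0$ otherwise. Let $\Pi$ be the sum of $w(f)w(f')$ over the unordered pairs with $d(f,f')>4\eta$. Call an alive expert *frail* if $\mu(f)+1\le\theta$. Call an answer *useful* if it disagrees with a frail expert or reduces $\Pi$ by at least $\Pi/(2k)$.

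We claim that if $\Pi>0$, then some $x\in R$ has only useful answers. Suppose not. Let $u$ give an answer that is not useful at each $x\in R$, and agree with $g^*$ elsewhere. Take $T$ and $h$ from Lemma 1, and let $S=T\cap R$.

If $d_S(f,u)\le\mu(f)$, then the function equal to $f$ on $R\setminus S$ and to $u$ elsewhere is within $\eta$ of $f$. It agrees with $u$ on $T$, so $d(f,h)\le2\eta$. Every pair contributing to $\Pi$ therefore contains an $f$ with $d_S(f,u)\ge\mu(f)+1$.

This $f$ is not frail, because $u$ agrees on $R$ with all frail experts. The single answer $u(x)$ would reduce $w(f)$ by at least $\min\{\mu(f)+1,d_x(f,u)\}$. Over $x\in S$, these amounts sum to at least $\mu(f)+1\ge w(f)/2$. The corresponding reductions of $\Pi$ thus sum to at least $\Pi/2$, so one of these answers is useful. This contradiction proves the claim.

Ask such items until $\Pi=0$, and let $b$ be any alive expert. An expert can disagree with at most $\theta$ answers while it is frail, which accounts for at most $\eta+1$ queries. The potential never increases, starts at no more than $2N^4\theta^2$, and exceeds $\theta^2$ while it is positive. Hence there are at most $2k\ln(2N^4)+1$ other queries. Finally, an expert within $\eta$ of $g^*$ is always alive. □

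## 3. The General Case

We now go from distance $5\eta$ to distance $\eta$. Fix $b$ as in Lemma 2, and write $[t]_+=\max\{t,0\}$. The following quantities all depend on the answers received so far.

Let $\mathcal B(f)$ be the set of functions that agree with those answers and are within $\eta$ of $f$. For $f,h\in F$, define

$$\Delta(f,h)=d_R(f,h)+\mu(f)-\mu(h),\qquad \psi(f,h)=\big[\min\{\Delta(f,h),\,\mu(f)+1\}\big]_+ .$$

If $\psi(f,h)=0$, then either $f$ is not alive or $h$ is certain to be at least as close to the user as $f$ is. For $S\subseteq R$, let $\mu_S$, $\Delta_S$ and $\psi_S$ be the values that would result if the items of $S$ were asked and answered according to $b$.

We also compare each expert with a ball centered at $b$. Define

$$r=\max_{h\in F}\big(\mu(h)-d_R(h,b)\big),\qquad \phi(f)=\big[\min\{d_R(f,b)+\mu(f)-r,\ \mu(f)+1\}\big]_+ .$$

Call $f$ *open* if some $g\in\mathcal B(f)$ has $d_R(g,b)>r$. If no expert is open, then $d_R(g^*,b)\le r$. An expert $h$ attaining the maximum that defines $r$ is then a correct output, since

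$$d(g^*,h)\le\eta-\mu(h)+d_R(h,b)+d_R(g^*,b)\le\eta.\tag{4}$$

### 3.1. Algorithm

The algorithm $A_k$ has three stages.

**Stage 1** finds $b$ using Lemma 2.

**Stage 2** asks a reserve of items, which the analysis will use to construct targets at prescribed distances. Let

$$D_x=\{\ell(b(x),y):y\ne b(x)\},\qquad M(v)=k+\lceil14\eta/v\rceil .$$

For $v=1,\dots,\eta$ in turn, consider the unasked items with $\min D_x=v$. If there are at least $M(v)$ of them, set $\gamma=v$ and leave the loop. Otherwise ask them all. If the loop runs to its end, set $\gamma=\eta+1$.

Let $R_0$ be the set of items still unasked. If it is empty, output an expert nearest to $g^*$. Otherwise $\gamma\le\Gamma$, and

$$\min D_x\ge\gamma\quad\text{for all }x\in R_0.\tag{5}$$

If $\gamma\le\eta$, form a list $Z_j$ for each residue $j$ modulo $\gamma$, as follows. Take the items $x\in R_0$ for which $D_x$ contains a number congruent to $j$, and sort them in increasing order of the smallest such number. Keep the first $M(\gamma)$, or all of them if there are fewer. A list with $M(\gamma)$ items is *full*. Note that $Z_0$ is full and that $\gamma\in D_x$ for every $x\in Z_0$. Ask every item on these lists.

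**Stage 3** uses the potential and the gains

$$\Phi=\sum_{f\text{ open}}\phi(f),\qquad G(x)=\sum_{f\text{ open}}\min\{\phi(f),d_x(f,b)\}.$$

While some expert is open, it takes one of two kinds of step. If some $x\in R$ has $G(x)\ge\Phi/(6k)$, it asks $x$. We call this a *greedy step*.

Otherwise it performs an *audit*. It finds an expert $h$ and, for every $f\in F$, a set $S_f\subseteq R$ of at most $k$ items, such that

$$\psi_{S_f}(f,h)<\gamma\quad\text{for all }f\in F,\tag{6}$$

$$\sum_{f\text{ open},\ \mathcal B(f)\not\subseteq\mathcal B(h)}\min\{\phi(f),\psi(f,h)\}\le\Phi/2.\tag{7}$$

It then does the following.

1. Unless this is the first audit, it asks the unasked items of the set $S_h$ that was found in the *previous* audit.
2. While $\phi(h)>0$, it asks any $x\in R$ with $h(x)\ne b(x)$.

When no expert is open, $A_k$ outputs the expert in (4).

### 3.2. Analysis

We begin with some consequences of the triangle inequality.

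LEMMA 3. *The following hold for all $f,h\in F$ and $S\subseteq R$.*

*(a) No answer increases $\psi(f,h)$ or $\phi(f)$, or makes $f$ open if it was not. The answer $b(x)$ at $x$ reduces $\phi(f)$ by at least $\min\{\phi(f),d_x(f,b)\}$.*

*(b) If $f$ is open, then $\phi(f)>0$. If $\phi(f)>0$, then $d_R(f,b)>0$.*

*(c) If $\phi(h)=0$, then $\phi(f)\le\psi(f,h)$.*

*(d) $\psi(f,h)\le\psi_S(f,h)+2d_S(f,b)$.*

*(e) At any later time when all of $S$ has been asked, $\psi(f,h)$ is at most the present value of $\psi_S(f,h)$ plus $2d_S(g^*,b)$.*

**Proof:** An answer $y$ at $x$ reduces $\mu(f)$ by $\ell(f(x),y)$, and reduces $\Delta(f,h)$ by

$$\ell(f(x),h(x))+\ell(f(x),y)-\ell(h(x),y)\ \in\ [0,\,2\ell(f(x),y)].\tag{8}$$

This proves (d) and shows that $\psi$ never increases.

The same answer changes $r$ by at most $\ell(b(x),y)$, and reduces $d_R(f,b)+\mu(f)$ by at least that much. For any $g$ with $g(x)=y$, it reduces $d_R(g,b)$ by exactly that much. So $\phi(f)$ does not increase and $f$ does not become open. If $y=b(x)$, then $r$ is unchanged and both terms of the minimum defining $\phi(f)$ fall by at least $d_x(f,b)$. This proves (a).

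If $g$ shows that $f$ is open, then $\mu(f)\ge0$ and $r<d_R(g,b)\le d_R(f,b)+\mu(f)$. If $d_R(f,b)=0$, then $r\ge\mu(f)$. These two facts give (b).

For (c), if $h$ is not alive, then $\Delta(f,h)\ge\mu(f)+1$, so $\psi(f,h)=[\mu(f)+1]_+\ge\phi(f)$. If $h$ is alive, then $\phi(h)=0$ means that $r\ge d_R(h,b)+\mu(h)$. Hence $d_R(f,b)+\mu(f)-r\le\Delta(f,h)$.

For (e), replacing the answers of $b$ on $S$ by those of $g^*$ changes each quota by at most $d_S(g^*,b)$. It therefore changes $\psi$ by at most twice that. The order of the queries does not affect $\psi$, and further queries cannot increase it. □

The next lemma expresses a certificate in terms of $\psi$. It is the only place where the reserve lists are used.

LEMMA 4. *At any time during Stage 3, there are $S\subseteq R$ with $|S|\le k$ and $h\in F$ such that, for every $f\in F$,*

*(i) $\psi_S(f,h)<\gamma$, and*

*(ii) if $d_S(f,b)=0$, then $\mathcal B(f)\subseteq\mathcal B(h)$.*

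**Proof:** Let $u$ equal $b$ on $R$ and $g^*$ elsewhere. Take $T$ and $h$ from Lemma 1, and let $S=T\cap R$.

Fix $f$. If $\mu_S(f)<0$, then $\psi_S(f,h)=0$, and under the hypothesis of (ii) the set $\mathcal B(f)$ is empty. So assume $\mu_S(f)\ge0$.

Let $g_0$ equal $f$ on $R\setminus S$ and $u$ elsewhere. Then

$$d(g_0,f)=\eta-\mu_S(f),\qquad d(g_0,h)=\eta-\mu_S(h)+d_{R\setminus S}(f,h).$$

Thus $g_0$ is a target that agrees with $u$ on $T$. It follows that $d(g_0,h)\le\eta$, so $h$ is alive. By Lemma 2, both $f$ and $h$ are within $4\eta$ of $b$.

Call an item on one of the lists *spare* if it is outside $T$ and $f$, $h$ and $g^*$ all agree with $b$ there. By (5), at most $k+(4+4+5)\eta/\gamma$ listed items are not spare. Every full list therefore has at least $\eta/\gamma$ spare items. Changing a function at a spare item $z$, from $b(z)$ to a rating at distance $v$, adds exactly $v$ to its distances from both $f$ and $h$. It does not alter the function on $T$.

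For (i), change $g_0$ by $\gamma$ at each of $\lfloor\mu_S(f)/\gamma\rfloor$ spare items of $Z_0$. (If $\gamma=\eta+1$, this number is zero.) The result is within $\eta$ of $f$ and agrees with $u$ on $T$, so it is within $\eta$ of $h$. Hence

$$d_{R\setminus S}(f,h)-\mu_S(h)+\gamma\lfloor\mu_S(f)/\gamma\rfloor\le0,$$

which gives $\Delta_S(f,h)<\gamma$.

For (ii), let $g\in\mathcal B(f)$. Since $f=b$ on $S$, we have $d_S(g,b)\le\eta$. We move the disagreements between $g$ and $b$ from $S$ to spare items.

Consider $x\in S$ with $v=d_x(g,b)>0$. Then $\gamma\le v\le\eta$. Let $j$ be the residue of $v$ modulo $\gamma$. The item $x$ was eligible for $Z_j$ but has not been asked. So $Z_j$ is full, and for each $z\in Z_j$ the set $D_z$ contains some $v'\le v$ congruent to $v$. Make three changes:

- reset $g(x)$ to $b(x)$;
- change one spare item of $Z_j$ by its value $v'$;
- change $(v-v')/\gamma$ spare items of $Z_0$ by $\gamma$ each.

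Since $v'\ge\gamma$, this uses at most $v/\gamma$ spare items. Doing it for all such $x$ uses at most $\eta/\gamma$, so the spare items can be chosen to be distinct.

The resulting function $g'$ agrees with $u$ on $T$. Each reset reduces the distance to $f$ by exactly $v$ and the distance to $h$ by at most $v$, and the spare items add $v$ to both. Therefore $d(g',f)=d(g,f)\le\eta$, and so $d(g,h)\le d(g',h)\le\eta$. □

LEMMA 5. *If some expert is open and no greedy step is available, then an audit can be carried out, and it reduces $\Phi$ to at most half its value.*

**Proof:** Take $S$ and $h$ from Lemma 4. Then (6) holds with every $S_f=S$. If $\mathcal B(f)\not\subseteq\mathcal B(h)$, then $d_S(f,b)>0$, so $d_S(f,b)\ge\gamma$ by (5). Lemma 3(d) now gives $\psi(f,h)\le3d_S(f,b)$. The left side of (7) is thus at most

$$3\sum_{x\in S}G(x)\le3k\cdot\frac{\Phi}{6k}=\frac{\Phi}{2}.$$

Now consider any choice satisfying (6) and (7). By Lemma 3(b), step 2 can continue until $\phi(h)=0$, and then $h$ is not open. An inclusion $\mathcal B(f)\subseteq\mathcal B(h)$ survives further answers, so no expert omitted from (7) is open. By Lemma 3(a,c), every other expert has $\phi(f)$ at most its term in (7). □

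Step 2 of an audit may be long, and there may be about $\ln N$ audits. The following lemma uses step 1 to show that $\eta$ is not multiplied by their number.

LEMMA 6. *Stage 3 makes $O(k\ln N+\eta)$ queries.*

**Proof:** At most $5\eta$ answers disagree with $b$. We count the others.

By Lemma 3(a), the integer $\Phi$ never increases. It starts at no more than $N(\eta+1)$. Put $\Lambda=1+\ln N+\ln(1+(\eta+1)/k)$, so that

$$\Phi\le ke^{\Lambda}\qquad\text{and}\qquad k\Lambda\le k+k\ln N+\eta+1 .$$

A greedy step whose answer agrees with $b$ reduces $\Phi$ by at least $\max\{1,\Phi/(6k)\}$. As in the analysis of greedy set cover (Johnson, 1974), there are $O(k\Lambda)$ such steps while $\Phi>6k$, and at most $6k$ afterwards.

Whenever an expert is open, Lemma 3(b) supplies an item with $G(x)\ge1$. Audits therefore occur only while $\Phi>6k$, and by Lemma 5 there are $O(\Lambda)$ of them. Their first steps ask $O(k\Lambda)$ items in all.

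It remains to count agreeing answers in step 2. Let $h_i$ be the expert of audit $i$. By (5) and Lemma 3(a), each such answer reduces $\phi(h_i)$ by at least $\min\{\phi(h_i),\gamma\}$. The first audit has at most $\eta+1$ of them.

For $i\ge2$, let $U_i$ be the set $S_{h_i}$ found in audit $i-1$. That audit made $\phi(h_{i-1})=0$, and this remains true. After step 1 of audit $i$, all of $U_i$ has been asked. At that moment, Lemma 3(c,e) and condition (6) of audit $i-1$ give

$$\phi(h_i)\le\psi(h_i,h_{i-1})<\gamma+2d_{U_i}(g^*,b).$$

So step 2 of audit $i$ receives at most $1+2d_{U_i}(g^*,b)$ agreeing answers.

The items of $U_i$ are unasked when audit $i-1$ begins and have all been asked when audit $i$ ends. Hence $U_i\cap U_j=\emptyset$ for $j\ge i+2$, and

$$\sum_i d_{U_i}(g^*,b)\le2d(g^*,b)\le10\eta .$$

The total is $O(k\Lambda+\eta)=O(k\ln N+\eta)$. □

We can now prove the main theorem.

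THEOREM 7. *There is a deterministic polynomial-time algorithm that, for any $X$, $Y$, $\ell$, $F$ and $\eta$ and any target $g^*$, outputs an expert within $\eta$ of $g^*$ after*

$$O\big(\mathrm{opt}(F,\eta)(\ln|F|+\Gamma)+\eta\ln(2\Gamma)\big)$$

*queries, where $\Gamma=\min\{\eta+1,\ \max_y\min_{y'\ne y}\ell(y,y')\}$.*

**Proof:** If $\eta\ge|X|$, ask every item. Assume from now on that $\eta<|X|$.

We first check the running time of $A_k$. For any function $c$, maximizing $d_R(g,c)$ over $g\in\mathcal B(f)$ is a multiple-choice knapsack problem with capacity $\mu(f)<|X|$. Dynamic programming solves it in polynomial time. We can therefore test whether $f$ is open and whether $\mathcal B(f)\subseteq\mathcal B(h)$, and so test (7).

Condition (6) says that $\Delta_{S_f}(f,h)<\gamma$ or $\mu_{S_f}(f)+1<\gamma$. Each of these quantities falls by a sum of nonnegative contributions from the items of $S_f$, as (8) shows for the first. For each, it suffices to try the $k$ largest contributions, or all of them if $|R|<k$. An audit is found by trying every $h$.

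Stage 2 asks at most $\sum_{v\le\Gamma}M(v)+\gamma M(\gamma)=O(k\Gamma+\eta\ln(2\Gamma))$ items. With Lemmas 2 and 6, this gives a constant $C$ such that, for $k\ge\max\{1,\mathrm{opt}\}$, the algorithm $A_k$ finishes within

$$C\big(k(\ln N+\Gamma)+\eta\ln(2\Gamma)\big)\tag{9}$$

queries.

Finally, we remove the need to know $k$. Before asking anything, test whether one expert is within $\eta$ of all targets, and output it if so. Otherwise $\mathrm{opt}\ge1$.

Let $k_0$ be the least positive integer with $k_0(\ln N+\Gamma)\ge\eta\ln(2\Gamma)$. Run $A_k$ afresh for $k=k_0,2k_0,4k_0,\dots$. Abandon a run if it would exceed (9), or if an item or expert that it needs does not exist. A completed run is correct for every $k$, by (4). The last $k$ tried is at most $\max\{k_0,2\,\mathrm{opt}\}$, and each run costs at most $2Ck(\ln N+\Gamma)$. Summing the geometric series gives the bound. □

Relaxing the required distance, as Blum suggested, takes $\eta$ out of the bound.

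COROLLARY 8. *Let $L$ be the largest value of $\ell$, and let $0<\epsilon\le1$. An expert within $(1+\epsilon)\eta$ of the user can be found with $O(\mathrm{opt}\cdot(\ln N+L\ln(2L)/\epsilon))$ queries, in time polynomial in $L$ and the size of the input.*

**Proof:** We may assume $\eta<L|X|$, since otherwise any expert will do. Use the dynamic program above to look for an expert within $(1+\epsilon)\eta$ of every target. Output it if there is one, and otherwise apply Theorem 7. In the second case $k=\mathrm{opt}\ge1$. Since $\Gamma\le L$, it suffices to show that $\eta<3kL/\epsilon$.

Suppose $\eta\ge3kL/\epsilon$. Apply Lemma 1 to any $u$, obtaining $T$ and $h$. Let $g$ be within $\eta$ of $f\in F$. Change $g$ to agree with $u$ on $T$, which moves it by at most $kL$. Then reset items outside $T$ to their values under $f$, one at a time, until the distance to $f$ is at most $\eta$. This succeeds because $kL\le\eta$, and it moves the function by at most a further $kL+L$.

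The result is within $\eta$ of $h$, so $d(g,h)\le\eta+3kL\le(1+\epsilon)\eta$. As $g$ was an arbitrary target, the search would have succeeded. □

### 3.3. Hardness of approximation

We now show that a term linear in $\eta$ cannot be avoided when the output must be within $\eta$. The reduction adapts an idea of Atserias and Müller (2020): a satisfying assignment leads quickly to the flaw in a purported refutation of a formula, whereas for an unsatisfiable formula an adversary can hide the flaw for a long time. We store the refutation as a linked structure, so that the adversary lasts for a constant fraction of all the items.

THEOREM 9. *Unless P = NP, there is no constant $c$ and polynomial-time algorithm that, on every instance with the 0–1 loss, finds an expert within $\eta$ of the user after at most*

$$c\cdot\mathrm{opt}(F,\eta)^c\,|F|^{1/16}+\eta/4$$

*queries.*

**Proof:** Suppose such an algorithm exists. Take a CNF formula with variables $z_1,\dots,z_n$ and $m$ clauses, where $n,m\ge1$. Choose $s\ge\max\{9,2n+m+3\}$, polynomial in $n+m$, such that

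$$c(2n+3)^c s^{15/16}+s/4\le t,\qquad\text{where }t=\lfloor s/3\rfloor-1.\tag{10}$$

Let $X=\{1,\dots,s\}$. A rating is either a *blank* or one of two kinds of *record*:

- A *node* has a level in $\{0,\dots,n\}$, a bit, a parent $p\in X$, and two children $q_0,q_1\in X$.
- A *claim* $(K,v,q)$ consists of a clause $K$ and items $v,q\in X$. We say that it is *about* $v$.

Thus $|Y|=1+2(n+1)s^3+ms^2\le s^4$. Consider the following rules.

1. Item 1 holds a node of level 0.
2. If $x$ holds a node of level $j<n$ and $\beta\in\{0,1\}$, then its child $q_\beta$ holds a node with level $j+1$, bit $\beta$ and parent $x$.
3. If $x$ holds a node of level $n$, then its child $q_0$ holds a claim about $x$.
4. Suppose $x$ holds a claim $(K,v,q)$, and $v$ holds a node with level $j\ge1$, bit $\beta$ and parent $p$. Then setting $z_j=\beta$ makes no literal of $K$ true, and $q$ holds a claim about $p$ with the same clause $K$.

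A *violation* is an assignment of records to at most three items that exhibits the failure of a rule. Let $F$ consist of all functions with at most two nonblank values, together with those that have exactly three nonblank values containing a violation. Then $|F|\le s^3|Y|^3\le s^{15}$. Set $\eta=s-3$, so that two functions are within $\eta$ exactly when they agree on at least three items.

Suppose the formula is satisfiable. Start at item 1 and follow children according to a satisfying assignment, asking $n+1$ items. Then follow the $n$ claims about the nodes of levels $n,\dots,1$ on this path. We must meet a blank or a violation, since otherwise the assignment would falsify the common clause of these claims.

With at most two more queries, we have three answers that include the blank or the violation. The function that copies these answers and is blank elsewhere belongs to $F$ and is a correct output. Hence $\mathrm{opt}\le2n+3$, and by (10) the supposed algorithm makes at most $t$ queries.

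Next we describe a polynomial-time adversary for an arbitrary formula. It gives items *roles*. A node role consists of a string $\alpha$ of at most $n$ bits and a parent. A claim role is a pair $(K,v)$. Item 1, and any item asked before it has a role, gets the empty string and parent 1. Repeated queries get the same answer, and a new query $x$ is answered as follows.

- If $x$ has a node role, return a node of level $|\alpha|$ with the assigned parent and the last bit of $\alpha$ (0 if $\alpha$ is empty). If $|\alpha|<n$, its children are two items without roles, which receive the strings $\alpha0$ and $\alpha1$ and the parent $x$. If $|\alpha|=n$, choose a clause $K$ falsified by $\alpha$. Both children are then one item without a role, which receives the role $(K,x)$. If there is no such clause, the adversary is *stuck*.
- If $x$ has the role $(K,v)$, return a claim $(K,v,q)$. If the string of $v$ is nonempty and its parent is $p$, then $q$ is an item without a role, which receives the role $(K,p)$. Otherwise $q$ is arbitrary.

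In $t$ queries, at most $3t+1\le s$ items receive roles, so the adversary does not run out of items. Its answers contain no violation: each pointer mentioned in a rule leads to an item with the required role, and whenever an item has role $(K,v)$, the string of $v$ is a prefix of an assignment falsifying $K$. Since the answers also contain no blank, every $h\in F$ agrees with at most two of them.

After at most $t$ such answers, at least six items are unasked. Given any $h$, choose three of them on which $h$ is blank. Place level-0 nodes there, with one a child of another. On every other unasked item, place a rating different from that of $h$. The resulting function contains a violation, so it is a target, and it agrees with $h$ on at most two items. The answers are thus consistent with some target, but no output is correct for all such targets. The algorithm cannot yet halt.

Run the algorithm against the adversary until the adversary is stuck or query $t+1$ is made. This takes polynomial time. If the formula is unsatisfiable, the adversary is never stuck. If it is satisfiable, query $t+1$ is never made, so the adversary gets stuck. We have decided satisfiability. □

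## 4. Conclusion

We have shown that the $\eta$-degree of the experts can be removed from the query bound for every integer-valued metric. When each rating has a neighbor at distance 1, $O(\mathrm{opt}\cdot\ln|F|+\eta)$ queries suffice, and both terms are needed by polynomial-time algorithms under standard assumptions.

Several questions remain. We have not shown that the dependence on $\Gamma$ is necessary. Does (3) hold for all metrics with one absolute constant?

The instances in Theorem 9 have many ratings, and $\eta$ is close to $|X|$. Do $O(\mathrm{opt}\cdot\ln|F|)$ queries suffice when there are only two ratings?

Finally, what is the best constant in front of $\mathrm{opt}\cdot\ln|F|$ when the degree is unbounded?
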